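# Second-Order Quasi-Normality and a Linear Error Bound in the Mean for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study mathematical programs with equilibrium constraints whose constraint functions are Lipschitz continuous, and twice continuously differentiable in a possibly empty block of variables left free by the abstract constraint. We first introduce second-order quasi-normality. It is weaker than quasi-normality, it can hold when no linear error bound exists, and it yields enhanced Mordukhovich stationarity for Lipschitz objectives that are semiconcave in the block. We then prove that it implies a linear error bound in the mean: every nearby point of the abstract set has a random feasible correction whose mean and second moment are both bounded by a multiple of the residual. For the empty block this is the usual linear error bound. Finally, we prove two converses for $C^2$ constraints without an abstract set. Under strict complementarity and a rank condition, the new condition is necessary for the bound. The bound is uniform under $C^2$-small perturbations exactly when a Morse index inequality holds, and otherwise no uniform error bound of any order exists.

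**Keywords** Enhanced Karush–Kuhn–Tucker conditions · Quasi-normality · Mathematical program with equilibrium constraints · Local error bound · Exact penalty

## 1 Introduction

This paper concerns error bounds and necessary optimality conditions for the nonsmooth Mathematical Program with Equilibrium Constraints (MPEC). The classical constraint qualifications are unsuitable for such problems (see [1]), so conditions adapted to complementarity are needed. One such condition is quasi-normality, which originates in the enhanced Fritz John conditions of Hestenes [2] and of Bertsekas and Ozdaglar [3].

Kanzow and Schwartz [4] brought these conditions to smooth MPECs and derived a local error bound from pseudo-normality. Ye and Zhang [5] treated Lipschitz data. They proved that MPEC generalized quasi-normality gives enhanced Mordukhovich (M-) stationarity and, under regularity and strict complementarity, a linear error bound [5, Theorem 3.1]. The last two assumptions can be removed by the results of Guo, Ye and Zhang [6]; see also [7, Proposition 2.2].

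More recently, the linear bound has been obtained from directional quasi-normality [8–10] and from a piecewise constant positive linear dependence condition [11]. For nonlinear programs with locally Lipschitz derivatives, the relaxed quasi-normality of [12] is even equivalent to it [13]. For that class, a weaker hypothesis must therefore come with a different kind of bound.

In this paper we show that a linear bound survives beyond this limit if the nearest feasible point is replaced by a random one. Write $x=(y,z)$, where the constraints are Lipschitz in $x$ and $C^2$ in $z$, and the abstract constraint involves only $y$. Our condition, second-order quasi-normality, tolerates abnormal multipliers with enough negative curvature in $z$. Under it, every nearby point $x$ of the abstract set admits a random feasible point $(y',z')$ with
$$\mathbb E\|y'-y\|+\|\mathbb E(z'-z)\|+\mathbb E\|z'-z\|^2\le c\,r(x),$$
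where $r$ is the constraint residual. When $z$ is absent, this contains [5, Theorem 3.1] without regularity or strict complementarity. When $z$ is present, it covers systems that violate every sufficient condition for the usual linear bound. It still makes $r$ an exact penalty for all Lipschitz objectives that are semiconcave in $z$. For $C^2$ constraints without an abstract set we also prove the two converses described in the abstract.

Curvature at abnormal points has a long history. The comparison of the Morse index with the corank comes from the openness theorem in Agrachev and Sachkov [14, Chap. 20]. Fritz John multipliers of bounded index, and their derivation by smooth penalization, are due to Arutyunov [15]; see also [16]. Distance estimates of square-root type under second-order conditions appear in [17–19]. We combine the index idea with the sign information of the enhanced conditions. The resulting bound in the mean is strictly stronger than a square-root estimate. To our knowledge, it and its converses are new.

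Section 2 contains the enhanced optimality conditions and the new constraint qualification. Section 3 contains the error bound and its converses, and Sect. 4 concludes.

## 2 Enhanced Stationary Conditions

We consider the problem
$$
\begin{aligned}
\text{(MPEC)}\quad \min_{x\in\mathcal X}\ & f(x)\\
\text{s.t. }\ & h_i(x)=0,\ i=1,\dots,p,\qquad g_j(x)\le0,\ j=1,\dots,q,\\
& G_l(x)\ge0,\quad H_l(x)\ge0,\quad G_l(x)H_l(x)=0,\quad l=1,\dots,m.
\end{aligned}
$$
Let $\mathcal C$ be its feasible region and fix $x^*\in\mathcal C$. Strict complementarity means that $G_l(x^*)+H_l(x^*)>0$ for all $l$. The following assumption is in force throughout.

**(A)** We have $x=(y,z)\in\mathbb R^{n-s}\times\mathbb R^s$ with $0\le s\le n$, and $\mathcal X=\mathcal Y\times\mathbb R^s$ with $\mathcal Y$ closed. Around $x^*$, the functions $h_i,g_j,G_l,H_l$ are Lipschitz, and their partial derivatives in $z$ up to order two exist and are continuous in $x$.

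The choice $s=0$ is always available in the setting of [5]. The choice $s=n$ means that the constraints are $C^2$ and $\mathcal X=\mathbb R^n$.

Let $B$ be a product of closed balls around $y^*$ and $z^*$ of radius at most $1/4$. We take it so small that (A) holds on a neighborhood of $B$, and that every $G_l$ or $H_l$ which is positive at $x^*$ is positive on $B$. For $L>0$ put
$$\mathcal F(L):=\{\psi:B\to\mathbb R \mid \psi\text{ is $L$-Lipschitz and }\psi(y,\cdot)-L\|\cdot\|^2\text{ is concave for each }y\}.$$
Every function with a Lipschitz gradient lies in some $\mathcal F(L)$. If $s=0$, so does every Lipschitz function. Our residual is
$$r(x):=\max_{i,j,l}\big\{0,\ |h_i(x)|,\ g_j(x),\ |\min\{G_l(x),H_l(x)\}|\big\}.$$
We write $\partial$ and $\mathcal N_{\mathcal X}$ for the limiting subdifferential and normal cone, and use their standard calculus for Lipschitz functions [20]. The open ball is denoted by $\mathbb B(x,\delta)$.

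The next example shows the behavior we want to capture.

*Example 2.1* Let $x=(y,z_1,z_2,z_3)\in\mathcal X=\mathbb R^4$ and $x^*=0$, with the single complementarity pair
$$G(x)=z_3,\qquad H(x)=z_1z_2-z_3-y^2.$$
Feasible points satisfy $G+H\ge0$, and hence $z_1z_2\ge0$. For $x_t=(0,t,-t,0)$ with $t>0$, we get $r(x_t)=t^2$ and $\operatorname{dist}_{\mathcal C}(x_t)\ge t$. So there is no linear error bound. However, $x_t$ is the midpoint of the feasible points $(0,2t,0,0)$ and $(0,0,-2t,0)$, whose squared distances from $x_t$ equal $2r(x_t)$.

We call $\pm h_i,\ g_j,\ \pm G_l,\ \pm H_l$ the *signed constraints*, and distinguish them by their labels even if they coincide as functions. A nonempty set $J$ of signed constraints is *admissible* if:

- its members vanish at $x^*$;
- it never contains both $h_i$ and $-h_i$;
- whenever it contains $G_l$ or $H_l$, it contains no other member of $\{\pm G_l,\pm H_l\}$.

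Let $\Delta_J$ be the unit simplex in $\mathbb R^J$. A weight $w\in\Delta_J$, extended by zero, defines the nonzero multiplier
$$\lambda_i=w_{h_i}-w_{-h_i},\quad \mu_j=w_{g_j},\quad \gamma_l=w_{-G_l}-w_{G_l},\quad \nu_l=w_{-H_l}-w_{H_l}.\tag{1}$$
Admissibility gives the sign rules of M-stationarity: inactive functions have zero multipliers, $\mu\ge0$, and either $\gamma_l,\nu_l>0$ or $\gamma_l\nu_l=0$. We also put
$$M_w(u):=\sum_{\varphi\in J}w_\varphi\,u^T\nabla^2_{z}\varphi(x^*)u,$$
$$K_J(x):=\{u\in\mathbb R^s\mid \nabla_z\varphi(x)^Tu\text{ has the same value for all }\varphi\in J\}.$$

**Definition 2.1** Let $J$ be admissible, $w\in\Delta_J$, and let $\{x^k\}\subset\mathcal X\setminus\mathcal C$ converge to $x^*$. The triple $(J,w,\{x^k\})$ is *abnormal* iff

(i) $0\in\sum_{\varphi\in J}w_\varphi\partial\varphi(x^*)+\mathcal N_{\mathcal X}(x^*)$;

(ii) $r(x^k)=o(\|x^k-x^*\|)$, and $\varphi(x^k)/r(x^k)\to1$ for all $\varphi\in J$.

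It is *degenerate* iff, in addition,

(iii) $\min\{M_w(u)\mid u\in K_J(x^k),\ \|u\|\le1\}\to0$.

The first requirement in (ii) follows the directional approach of [8, 9]. The comparison of the sizes of the violations follows [3, 12].

Suppose that $r(x)>0$. Let $J(x)$ consist of those functions among $\pm h_i,g_j,-G_l,-H_l$ that equal $r(x)$ at $x$. For each $l$ with $\min\{G_l(x),H_l(x)\}=r(x)$, add to it exactly one of $G_l,H_l$ attaining this minimum. Since $|\min\{a,b\}|=\max\{-a,-b,\min\{a,b\}\}$, continuity gives
$$r\le\max_{\varphi\in J(x)}\varphi\ \text{ near }x,\qquad \varphi(x)=r(x)\quad\forall\varphi\in J(x).\tag{2}$$
The set $J(x)$ is admissible when $x$ is close to $x^*$.

The following two lemmas describe infeasible minimizers of a slightly perturbed residual.

**Lemma 2.1** *Let $\psi\in\mathcal F(\varepsilon)$, and let $\hat x\in\mathcal X\cap\operatorname{int}B$ be a local minimizer of $r+\psi$ on $\mathcal X$ with $r(\hat x)>0$. Put $J=J(\hat x)$. Then every neighborhood of $\hat x$ contains a point $x\in\mathcal X$ such that, for some $w\in\Delta_J$,*
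$$\operatorname{dist}\Big(0,\sum_{\varphi\in J}w_\varphi\partial\varphi(x)+\mathcal N_{\mathcal X}(x)\Big)\le2\varepsilon,\tag{3}$$
$$\sum_{\varphi\in J}w_\varphi u^T\nabla_z^2\varphi(x)u\ge-4\varepsilon\|u\|^2\qquad\forall u\in K_J(x).\tag{4}$$

*Proof* Let $\Phi=\max_{\varphi\in J}\varphi$. By (2), there is a closed ball $U\subset\operatorname{int}B$ around $\hat x$ such that $\hat x$ is the unique minimizer of $\Phi+\psi+\varepsilon\|\cdot-\hat x\|^2$ on $\mathcal X\cap U$. The functions
$$\Phi_t:=t^{-1}\log\sum_{\varphi\in J}e^{t\varphi}$$
converge uniformly to $\Phi$ as $t\to\infty$. Hence the minimizers of $F_t:=\Phi_t+\psi+\varepsilon\|\cdot-\hat x\|^2$ on $\mathcal X\cap U$ converge to $\hat x$. Take such a minimizer $x\in\operatorname{int}U$ with $t$ large, and let $w\in\Delta_J$ be proportional to $(e^{t\varphi(x)})_{\varphi\in J}$.

Fermat's rule and the sum and chain rules give
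$$0\in\sum_{\varphi\in J}w_\varphi\partial\varphi(x)+\partial\psi(x)+2\varepsilon(x-\hat x)+\mathcal N_{\mathcal X}(x).$$
This implies (3), since $\|x-\hat x\|\le1/2$.

For $u\in\mathbb R^s$ and small $\tau$, the points $x\pm(0,\tau u)$ lie in $\mathcal X\cap U$. Therefore
$$F_t(x+(0,\tau u))+F_t(x-(0,\tau u))-2F_t(x)\ge0.$$
Each of $\psi$ and $\varepsilon\|\cdot-\hat x\|^2$ contributes at most $2\varepsilon\tau^2\|u\|^2$ to the left side. Divide by $\tau^2$ and let $\tau\to0$. With $a_\varphi=\nabla_z\varphi(x)^Tu$, we obtain
$$\sum w_\varphi u^T\nabla_z^2\varphi(x)u+t\Big[\sum w_\varphi a_\varphi^2-\Big(\sum w_\varphi a_\varphi\Big)^2\Big]\ge-4\varepsilon\|u\|^2 .$$
The bracket vanishes for $u\in K_J(x)$, which proves (4). □

**Lemma 2.2** *Let $\psi_k\in\mathcal F(\varepsilon_k)$ with $\varepsilon_k\to0$, and let $\hat x^k\in\mathcal X\setminus\mathcal C$ be local minimizers of $r+\psi_k$ on $\mathcal X$. Suppose that $\hat x^k\to x^*$ and $r(\hat x^k)=o(\|\hat x^k-x^*\|)$. Then, along a subsequence, there is a degenerate triple $(J,w,\{x^k\})$. Each $x^k$ can be taken in any prescribed neighborhood of $\hat x^k$.*

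*Proof* Along a subsequence, $J(\hat x^k)$ is a fixed admissible set $J$. Take $x^k$ and $w^k$ from Lemma 2.1. Since $\varphi(\hat x^k)=r(\hat x^k)>0$ for $\varphi\in J$, we can choose $x^k$ so close to $\hat x^k$ that $x^k\notin\mathcal C$, $x^k\to x^*$ and (ii) holds. We may assume that $w^k\to w$.

The subdifferentials are locally bounded, and both they and the normal cone have closed graphs. Hence (3) gives (i). Continuity of the partial Hessians and (4) give (iii). □

We say that $x^*$ is *enhanced M-stationary* if either $0\in\partial f(x^*)+\mathcal N_{\mathcal X}(x^*)$, or there are an admissible set $J$, $w\in\Delta_J$, $\tau>0$ and a sequence $x^k\to x^*$ in $\mathcal X$ such that
$$0\in\partial f(x^*)+\tau\sum_{\varphi\in J}w_\varphi\partial\varphi(x^*)+\mathcal N_{\mathcal X}(x^*),\qquad f(x^k)<f(x^*),\qquad\varphi(x^k)>0\quad\forall\varphi\in J.$$
Through (1), this implies the condition of [5, Definition 2.1]. The next theorem contains [5, Theorem 2.1] when $s=0$. For $s>0$ it adds curvature information in the abnormal case.

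**Theorem 2.1** *Let $x^*$ be a local minimizer of (MPEC), with $f\in\mathcal F(L)$ for some $L$. Then $x^*$ is enhanced M-stationary, or there is a degenerate triple with $f(x^k)<f(x^*)$ for all $k$.*

*Proof* Choose a closed ball $U\subset\operatorname{int}B$ around $x^*$ such that $x^*$ minimizes $f$ on $\mathcal C\cap U$.

Step 1. Let $\hat x^k$ minimize $f+kr+\|\cdot-x^*\|^2$ on $\mathcal X\cap U$. Then
$$f(\hat x^k)+kr(\hat x^k)+\|\hat x^k-x^*\|^2\le f(x^*).\tag{5}$$
In particular, $r(\hat x^k)\le L\|\hat x^k-x^*\|/k$. So every cluster point of $\{\hat x^k\}$ is feasible, and by (5) it equals $x^*$.

Suppose that all $\hat x^k$ are infeasible. Then $f(\hat x^k)<f(x^*)$, and Lemma 2.2 with $\psi_k=(f+\|\cdot-x^*\|^2)/k$ gives the second alternative.

Step 2. Suppose instead that $\hat x^\rho$ is feasible for some index $\rho$. Then $\hat x^\rho=x^*$ by (5), so
$$f(x^*)\le f+\rho r+\|\cdot-x^*\|^2\quad\text{on }\mathcal X\cap U.$$
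Let $x^k$ minimize $f+kr^2+2\|\cdot-x^*\|^2$ on $\mathcal X\cap U$. The minimum is at most $f(x^*)$, and hence
$$kr(x^k)^2+\|x^k-x^*\|^2\le\rho\, r(x^k).$$
Thus $kr(x^k)\le\rho$ and $x^k\to x^*$.

If $r(x^k)=0$ for some $k$, then $x^k=x^*$. Since $\partial(r^2)(x^*)=\{0\}$, we get $0\in\partial f(x^*)+\mathcal N_{\mathcal X}(x^*)$.

Otherwise $f(x^k)<f(x^*)$ for all $k$, and we may assume that $J(x^k)$ is a fixed admissible set $J$. By (2), $x^k$ remains a local minimizer when $r$ is replaced by $\max_{\varphi\in J}\varphi$. So for large $k$ there is $w^k\in\Delta_J$ with
$$0\in\partial f(x^k)+2kr(x^k)\sum_{\varphi\in J}w^k_\varphi\partial\varphi(x^k)+4(x^k-x^*)+\mathcal N_{\mathcal X}(x^k).$$
Here $2kr(x^k)\le2\rho$, and $\varphi(x^k)>0$ for $\varphi\in J$. Passing to the limit along a subsequence gives enhanced M-stationarity. □

Theorem 2.1 suggests the following constraint qualification.

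**Definition 2.2** The point $x^*$ is *MPEC second-order quasi-normal*, for the splitting in (A), iff there is no degenerate triple.

By (1), an abnormal triple produces a multiplier and a sequence of the kind excluded in [5, Definition 2.2(c)]. Hence, for every splitting satisfying (A),
$$\text{MPEC generalized quasi-normality}\ \Longrightarrow\ \text{MPEC second-order quasi-normality}.$$

We next give a test that avoids the moving subspaces $K_J(x^k)$. Define
$$N_J:=\{u\in\mathbb R^s\mid\nabla_z\varphi(x^*)^Tu=0\ \ \forall\varphi\in J\},\qquad d(J):=|J|-\operatorname{rank}\{\nabla_z\varphi(x^*)\}_{\varphi\in J}.$$
Let $\operatorname{ind}(J,w)$ be the largest dimension of a subspace of $N_J$ on which $M_w$ is negative definite.

**Theorem 2.2** *If $\operatorname{ind}(J,w)\ge d(J)$ for every abnormal triple, then $x^*$ is MPEC second-order quasi-normal.*

*Proof* Suppose that $(J,w,\{x^k\})$ is degenerate. At points $x$ near $x^*$, every Fréchet subgradient of $\varphi$ has $z$-component $\nabla_z\varphi(x)$. By continuity, every element of $\partial\varphi(x^*)$ has $z$-component $\nabla_z\varphi(x^*)$. Normals to $\mathcal X$ have zero $z$-component. Thus (i) gives $\sum w_\varphi\nabla_z\varphi(x^*)=0$, and consequently $K_J(x^*)=N_J$.

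Each $K_J(x^k)$ has dimension at least $s-|J|+1$. A subsequence of these subspaces converges to a subspace $K\subset K_J(x^*)$ satisfying the same bound. By (iii), $M_w\ge0$ on $K$. Therefore
$$\operatorname{ind}(J,w)\le\dim N_J-\dim K\le d(J)-1,\tag{6}$$
a contradiction. □

In Example 2.1, with $s=3$, condition (i) forces $J=\{-G,-H\}$ and $w=(1/2,1/2)$. Then $d(J)=1$, $N_J=\{u\mid u_3=0\}$ and $M_w(u)=-u_1u_2$. So the origin is second-order quasi-normal. The same calculation applies if $y^2$ is replaced by any Lipschitz function vanishing at $0$, and $\mathcal Y$ by any closed set containing $0$.

Theorem 2.1 immediately gives the following.

**Corollary 2.1** *Let $x^*$ be a local minimizer of (MPEC), with $f\in\mathcal F(L)$ for some $L$. If $x^*$ is MPEC second-order quasi-normal, then it is enhanced M-stationary.*

*Remark 2.1* The assumption on $f$ cannot be reduced to Lipschitz continuity when $s>0$. In Example 2.1, the origin minimizes $f=|z_1+z_2|-|z_1-z_2|$ on $\mathcal C$. The $z_1$- and $z_2$-components of every element of $\partial f(0)$ differ by $\pm2$, while those of $\nabla G(0)$ and $\nabla H(0)$ vanish. So no multipliers exist.

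## 3 Error Bound

Example 2.1 shows that second-order quasi-normality does not bound the ordinary distance linearly. We prove instead a linear bound for the *mean distance*
$$\operatorname{mdist}_{\mathcal C}(x):=\min\Big\{\Big\|\sum_i\theta_i(z_i-z)\Big\|+\sum_i\theta_i\big(\|y_i-y\|+\|z_i-z\|^2\big)\Big\}.$$
The minimum is over finitely many points $(y_i,z_i)\in\mathcal C\cap B$ and weights $\theta_i\ge0$ with sum one. Equivalently, it is the minimum of $\|v\|+t$ over the compact convex set
$$S(x):=\operatorname{conv}\big\{(z'-z,\ \|y'-y\|+\|z'-z\|^2)\mid(y',z')\in\mathcal C\cap B\big\}\subset\mathbb R^{s+1}.$$
By Carathéodory's theorem, $s+2$ points suffice. If $s=0$, then $\operatorname{mdist}_{\mathcal C}=\operatorname{dist}_{\mathcal C}$ near $x^*$.

We need two preliminary results.

**Lemma 3.1** *Let $x^*$ be MPEC second-order quasi-normal. Then there are $\varepsilon,\eta>0$ such that, for every $\psi\in\mathcal F(\varepsilon)$, every minimizer of $r+\psi$ on $\mathcal X\cap B$ lying in $\mathbb B(x^*,\eta)$ is feasible.*

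*Proof* Otherwise there are $\psi_k\in\mathcal F(1/k)$ and corresponding infeasible minimizers $\hat x^k\to x^*$. Comparison with $x^*$ gives
$$r(\hat x^k)\le\psi_k(x^*)-\psi_k(\hat x^k)\le\|\hat x^k-x^*\|/k.$$
Lemma 2.2 then yields a degenerate triple. □

Clarke's exact penalty principle [21] pairs the distance with Lipschitz objectives. The mean distance plays the same role for the classes $\mathcal F(L)$.

**Proposition 3.1** *For $x\in\operatorname{int}B$, let $\pi(x):=\sup_{\psi\in\mathcal F(1)}\big(\min_{\mathcal C\cap B}\psi-\psi(x)\big)$. Then*
$$\pi(x)\le\operatorname{mdist}_{\mathcal C}(x)\le3\pi(x).$$

*Proof* Let $\psi\in\mathcal F(1)$. Concavity provides $a\in\mathbb R^s$ such that
$$\psi(y,z')\le\psi(x)+a^T(z'-z)+\|z'-z\|^2\quad\text{whenever }(y,z')\in B.$$
Since $x$ is interior and $\psi$ is $1$-Lipschitz, $\|a\|\le1$. Hence, for $(y',z')\in B$,
$$\psi(y',z')-\psi(x)\le\psi_a(y',z'):=a^T(z'-z)+\|y'-y\|+\|z'-z\|^2 .$$
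Averaging over the points that attain $\operatorname{mdist}_{\mathcal C}(x)$ gives the first inequality.

For every $\|a\|\le1$ we have $\psi_a\in\mathcal F(3)$ and $\psi_a(x)=0$. The minimax theorem for a bi-affine function on compact convex sets gives
$$\operatorname{mdist}_{\mathcal C}(x)=\min_{(v,t)\in S(x)}\max_{\|a\|\le1}(a^Tv+t)=\max_{\|a\|\le1}\min_{\mathcal C\cap B}\psi_a\le3\pi(x).\qquad\square$$

We can now prove the main result.

**Theorem 3.1** *Assume (A), and let $x^*\in\mathcal C$ be MPEC second-order quasi-normal. Then there are $c,\delta>0$ such that*
$$\operatorname{mdist}_{\mathcal C}(x)\le c\,r(x)\qquad\forall x\in\mathbb B(x^*,\delta)\cap\mathcal X.\tag{7}$$

*Proof* Take $\varepsilon,\eta$ from Lemma 3.1 and put $c_0=(1+8/\eta)/\varepsilon$. Choose $\delta\le\eta/2$ such that $\mathbb B(x^*,\delta)\subset\operatorname{int}B$ and $c_0r<\eta/2$ on this ball.

Fix $x\in\mathbb B(x^*,\delta)\cap\mathcal X$ and $\psi\in\mathcal F(1)$. Since $B$ has diameter at most one,
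$$\tilde\psi:=c_0^{-1}\Big(\psi+\frac4\eta\|\cdot-x\|^2\Big)\in\mathcal F(\varepsilon).$$
Let $\hat x$ minimize $r+\tilde\psi$ on $\mathcal X\cap B$, and put $t=\|\hat x-x\|$. Comparison with $x$ gives
$$c_0r(\hat x)+\psi(\hat x)+\frac4\eta t^2\le c_0r(x)+\psi(x).\tag{8}$$
It follows that $4t^2/\eta-t<\eta/2$, which forces $t<\eta/2$. Thus $\hat x\in\mathbb B(x^*,\eta)$, and $\hat x\in\mathcal C$ by Lemma 3.1.

Now (8) shows that $\min_{\mathcal C\cap B}\psi\le\psi(x)+c_0r(x)$. As $\psi$ was arbitrary, $\pi(x)\le c_0r(x)$. Proposition 3.1 gives (7) with $c=3c_0$. □

**Corollary 3.1** *Under the assumptions of Theorem 3.1, the following hold.*

(a) *Every $x\in\mathbb B(x^*,\delta)\cap\mathcal X$ admits $(y',z')\in\mathcal C$ with $\|y'-y\|+\|z'-z\|^2\le c\,r(x)$.*

(b) *If $x^*$ is a local minimizer of (MPEC) and $f\in\mathcal F(L)$, then $x^*$ is a local minimizer of $f+\rho r$ on $\mathcal X$ for some $\rho>0$.*

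*Proof* For (a), take the point with the smallest value of $\|y_i-y\|+\|z_i-z\|^2$ among those attaining the mean distance.

For (b), let $x^*$ minimize $f$ on $\mathcal C\cap\mathbb B(x^*,2\sigma)$, and put $\psi=f+L\sigma^{-2}\operatorname{dist}^2_{\mathbb B(x^*,\sigma)}$. Then $\psi\ge f(x^*)$ on $\mathcal C\cap B$, and $\psi=f$ near $x^*$. A squared distance function minus $\|\cdot\|^2$ is concave, so $\psi\in\mathcal F(L')$ for some $L'$. Proposition 3.1 and (7) give $f(x^*)\le f(x)+L'c\,r(x)$ for $x\in\mathcal X$ near $x^*$. □

*Remark 3.1* Let $\Omega=\{(a,b)\mid a,b\ge0,\ ab=0\}$. Then
$$r\le\|h\|_1+\|g^+\|_1+\sum_l\operatorname{dist}_\Omega(G_l,H_l).$$
So the case $s=0$ of Theorem 3.1 contains [5, Theorem 3.1].

For $s>0$, Corollary 3.1(a) gives $\operatorname{dist}_{\mathcal C}=O(\sqrt r)$, and Example 2.1 shows that this exponent is optimal. The bound (7) is strictly stronger than such an estimate. For the scalar equation $z^2=0$, we have $\operatorname{dist}_{\mathcal C}=\sqrt r$, but (7) fails, and so does exact penalization of $f(z)=z$.

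We turn to the converses. From now on $s=n$, so the constraints are $C^2$ and $\mathcal X=\mathbb R^n$.

**Theorem 3.2** *Let $s=n$, and let strict complementarity hold at $x^*$.*

(a) *If (7) holds for some $c,\delta>0$, then $\operatorname{ind}(J,w)\ge1$ for every abnormal triple.*

(b) *Suppose that $\dim K_J(x)$ is constant near $x^*$ for every $J$ occurring in an abnormal triple. Then (7) holds for some $c,\delta>0$ if and only if $x^*$ is MPEC second-order quasi-normal.*

*The hypothesis of (b) holds whenever the gradients at $x^*$ of the active functions among $h_i,g_j,G_l,H_l$ have rank at least their number minus one.*

*Proof* (a) Let $(J,w,\{x^k\})$ be abnormal. Put
$$r_k=r(x^k),\qquad \eta_k=\|x^k-x^*\|^{1/2},\qquad \ell=\sum_{\varphi\in J} w_\varphi\varphi.$$
By (7), for large $k$ there is a random vector $u=u^k$, with finitely many values, such that
$$x^k+u\in\mathcal C\cap B,\qquad\|\mathbb Eu\|+\mathbb E\|u\|^2\le cr_k.$$
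By strict complementarity and the choice of $B$, every $\varphi\in J$ is nonpositive on $\mathcal C\cap B$. Let $\chi$ be the indicator of the event $\|u\|\le\eta_k$.

Step 1. Let $\varphi\in J$. Since $\varphi(x^k+u)\le0<\varphi(x^k)$, Taylor's formula gives $\nabla\varphi(x^k)^Tu\le C\|u\|^2$, with $C$ independent of $k$. Using $|t|=2t^+-t$, we obtain $\mathbb E|\nabla\varphi(x^k)^Tu|=O(r_k)$. Hence $\mathbb E\,\chi|\nabla\varphi(x^k)^Tu|^2=O(\eta_kr_k)$. Since $\nabla\varphi(x^k)\to\nabla\varphi(x^*)$, it follows that
$$\mathbb E\,\chi|\nabla\varphi(x^*)^Tu|^2=o(r_k)\qquad\forall\varphi\in J.\tag{9}$$

Step 2. The bound on the second moment gives
$$\mathbb E\chi\ge1-cr_k/\eta_k^2\to1,\qquad\|\mathbb E\chi u\|\le cr_k+cr_k/\eta_k,$$
where the limit uses (ii). Moreover, $\ell(x^k)=r_k+o(r_k)$ by (ii), and $\|\nabla\ell(x^k)\|=O(\eta_k^2)$ by (i). A second-order expansion at $x^k$ therefore yields
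$$0\ge\mathbb E\,\chi\,\ell(x^k+u)=r_k+\tfrac12\mathbb E\,\chi M_w(u)+o(r_k).\tag{10}$$

Step 3. Suppose that $M_w\ge0$ on $N_J$. Then $M_w+c^{-1}\|\cdot\|^2$ is positive definite on $N_J$. By compactness of the unit sphere, there is $R>0$ with
$$M_w(v)\ge-c^{-1}\|v\|^2-R\sum_{\varphi\in J}|\nabla\varphi(x^*)^Tv|^2\qquad\forall v\in\mathbb R^n.$$
Together with (9) and (10), this gives $0\ge r_k/2+o(r_k)$, a contradiction.

(b) Sufficiency is Theorem 3.1. Conversely, suppose that a degenerate triple exists. Constancy of the dimension gives $K_J(x^k)\to K_J(x^*)=N_J$. By (iii), $M_w\ge0$ on $N_J$, so (7) fails by part (a).

Finally, the rank assumption gives $d(J)=1$ for every abnormal triple. Then $K_J(x^*)=N_J$ has dimension $n-|J|+1$, the least possible dimension of $K_J(x)$. Since $\dim K_J(x)$ is upper semicontinuous, it is constant near $x^*$. □

The last theorem needs neither strict complementarity nor a rank assumption. It shows that the threshold $d(J)$ is exact when the data may be perturbed. By a *$\delta$-perturbation* we mean a system of the same form whose $C^2$ constraint functions differ from the given ones by at most $\delta$ in the norm of $C^2(B)$. Its feasible region and residual are denoted by $\tilde{\mathcal C}$ and $\tilde r$. The distance and mean distance to the empty set are $+\infty$.

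**Theorem 3.3** *Let $s=n$. The following are equivalent.*

(a) *$\operatorname{ind}(J,w)\ge d(J)$ for every admissible $J$ and every $w\in\Delta_J$ with $\sum w_\varphi\nabla\varphi(x^*)=0$.*

(b) *There are $c,\delta>0$ such that $\operatorname{mdist}_{\tilde{\mathcal C}}\le c\,\tilde r$ on $\mathbb B(x^*,\delta)$ for every $\delta$-perturbation.*

(c) *There are $\delta>0$ and a function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that $\operatorname{dist}_{\tilde{\mathcal C}}(x^*)\le\omega(\tilde r(x^*))$ for every $\delta$-perturbation obtained by adding polynomials of degree at most two.*

*Proof* (a)⇒(b). We claim that, for some $\varepsilon,\eta>0$, the conclusion of Lemma 3.1 holds for all $\varepsilon$-perturbations. Otherwise there are $(1/k)$-perturbations, functions $\psi_k\in\mathcal F(1/k)$, and corresponding infeasible minimizers $\hat x^k\to x^*$.

Lemma 2.1 does not use the feasibility of $x^*$, so it applies to each perturbed system. It gives sets $J_k$, weights $w^k$ and points $x^k\to x^*$ satisfying (3) and (4) for the perturbed data. Along a subsequence, $J_k=J$, $w^k\to w$, and the subspaces in (4) converge to a subspace $K$. The perturbed residuals at $\hat x^k$ tend to zero, so $J$ is admissible. In the limit,
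$$\sum w_\varphi\nabla\varphi(x^*)=0,\qquad K\subset N_J,\qquad\dim K\ge n-|J|+1,\qquad M_w\ge0\ \text{ on }K.$$
The count (6) contradicts (a), which proves the claim.

Define $c_0$ as in the proof of Theorem 3.1. For small $\delta\le\min\{\varepsilon,\eta/2\}$, every $\delta$-perturbation satisfies $c_0\tilde r<\eta/2$ on $\mathbb B(x^*,\delta)$. That proof now applies to each of them. It produces a point of $\tilde{\mathcal C}\cap B$ and gives (b) with $c=3c_0$.

(b)⇒(c). Take $\omega(t)=\sqrt{ct}$.

(c)⇒(a). Let $x^*=0$, and suppose that (a) fails for $(J,w)$. Let $A:\mathbb R^n\to\mathbb R^J$ have rows $\nabla\varphi(0)^T$. There is a subspace $K\subset N_J=\ker A$, of codimension at most $d(J)-1$ in $N_J$, on which $M_w\ge0$. The range of $A$ has codimension $d(J)-1$ in $w^\perp$. Hence there is a linear map $E:\mathbb R^n\to w^\perp$ with
$$\operatorname{range}E\cap\operatorname{range}A=\{0\},\qquad\ker E\cap N_J=K.$$

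Let $\mathbf 1\in\mathbb R^J$ be the vector of ones. For $0<\beta<1$ put
$$w'=(1-\beta)w+\beta\mathbf 1/|J|,\qquad A'=(\mathrm{Id}-\mathbf 1w'^T)(A+\beta E).$$
All entries of $w'$ are positive, and $w'^TA'=0$. The first factor of $A'$ has kernel $\mathbb R\mathbf 1$ and is therefore injective on $w^\perp$. Hence $\ker A'=K$. Also, $w'\to w$ and $A'\to A$ as $\beta\to0$.

Fix a small $\sigma>0$. Then fix $\beta$ so small that $\|A'-A\|\le\sigma$ and $M_{w'}+2\sigma\|\cdot\|^2$ is positive definite on $K$. For $0<\tau<\sigma$, replace each $\varphi\in J$ by
$$\tilde\varphi(x)=\varphi(x)+((A'-A)x)_\varphi+\sigma\|x\|^2+\tau.$$
In addition, add $\sigma$ to $H_l$ if $G_l\in J$, and add $\sigma$ to $G_l$ if $H_l\in J$. By admissibility, no constraint function is changed twice. For small $\sigma$ this is a perturbation allowed in (c), and $\tilde r(0)=\tau$. In a neighborhood of $0$ independent of $\tau$, its feasible points satisfy $\tilde\varphi\le0$ for all $\varphi\in J$. For $\varphi=G_l$ or $H_l$, this holds because the other function of the pair is positive there.

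Let $\tau=\tau_k\downarrow0$. By (c), there are corresponding feasible points $x^k\to0$, and $x^k\ne0$. We may assume that $x^k/\|x^k\|\to u$. The inequalities $\tilde\varphi(x^k)\le0$ give $A'u\le0$. Since $w'>0$ and $w'^TA'=0$, we get $A'u=0$, that is, $u\in K$. On the other hand,
$$0\ge\sum_{\varphi\in J}w'_\varphi\tilde\varphi(x^k)\ge\tfrac12M_{w'}(x^k)+\sigma\|x^k\|^2+o(\|x^k\|^2).$$
Thus $M_{w'}(u)+2\sigma\le0$ for a unit vector $u\in K$, contradicting the choice of $\beta$. □

Theorem 3.3 is a second-order counterpart of Robinson's stability theorem [22], in which the absence of abnormal multipliers gives a uniform linear bound. It shows that a uniform error bound with any modulus, however weak, already implies the uniform linear bound in the mean.

## 4 Conclusions

Under assumption (A), we have weakened MPEC quasi-normality to a condition that admits abnormal multipliers with enough negative curvature, and proved that it implies a linear error bound in the mean. The bound is the usual one when the smooth block is empty. The condition also gives exact penalization and enhanced M-stationarity for Lipschitz objectives that are semiconcave in that block.

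For $C^2$ constraints without an abstract set, the condition is necessary under strict complementarity and a rank assumption, and its index form characterizes the bounds that are uniform under perturbation. We have not characterized the bound for a single unperturbed system when strict complementarity or the rank assumption fails.
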